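# Optimal Oracle Complexity of Accelerated Zero-Order Optimization under the Overparameterization Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth convex stochastic optimization in which the gradient variance is bounded only at the solution and the oracle returns function values with adversarial noise. Let $\kappa=LR^2/\varepsilon$ and $s=\sigma_*^2R^2/\varepsilon^2$. We prove that the minimax number of oracle calls is $\tilde\Theta(\kappa+d\min\{d,\kappa\}+ds)$, in every dimension $d$ and for every variance $\sigma_*^2$. One method attains this bound in $\tilde O(\min\{d,\sqrt\kappa\})$ sequential rounds. It tolerates a noise level larger than that of Lobanov and Gasnikov by a factor of order $\sqrt{d\min\{d,\kappa\}}$. The method decides adaptively how many times to evaluate each sample. We show that two evaluations per sample force $\Omega(d\kappa+ds)$ calls, which can be $d$ times more.

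## 1 Introduction

In a black-box problem the objective is known only through its values, and these may carry a bounded error. A method is then judged by three criteria: the number $N$ of sequential rounds of calls, the total number $T$ of calls, and the admissible noise level $\Delta$. For overparameterized models almost every sampled loss is nearly minimized at the solution $x^*$, so the gradient variance $\sigma_*^2$ at that point is small. It is natural to ask how much a gradient-free method gains from this.

Let the losses be convex and $L$-smooth on $\mathbb R^d$, let $\|x^*\|\le R$, and let $\varepsilon$ be the target accuracy. We write
$$\kappa=\frac{LR^2}{\varepsilon},\qquad s=\frac{\sigma_*^2R^2}{\varepsilon^2},\qquad \bar d=\min\{d,\kappa\}.$$
Lobanov and Gasnikov [1, Theorem 2] state the guarantees in the first row of the following table for their two-point method AZO-SGD.

| | Rounds $N$ | Calls $T$ | Order of $\Delta$ |
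|---|---|---|---|
| Stated in [1] | $O(\sqrt\kappa)$ | $O(\kappa+ds)$ | $\varepsilon/(d\kappa)$ |
| Any two-point method (Theorem 3) | | $\Omega(d\kappa+ds)$ | $0$ |
| Any method (Theorem 3) | | $\Omega(\kappa+d\bar d+ds)$ | $0$ |
| **Theorem 2** | $\tilde O(\min\{d,\sqrt\kappa\})$ | $\tilde O(\kappa+d\bar d+ds)$ | $\varepsilon/\sqrt{\kappa\max\{d,\kappa\}}$ |

Our contributions are the following.

- We show that the bound on $T$ stated in [1] cannot hold for a two-point method: its first term needs a factor $d$.
- We give a method that beats every two-point method by a factor $\min\{d,\kappa/(d+s)\}$, up to logarithms, whenever $d+s\le\kappa$. It keeps the accelerated number of rounds up to logarithms, reduces it when $d\ll\sqrt\kappa$, and tolerates more noise than AZO-SGD.
- We prove a matching lower bound on $T$ for all methods and all values of $d$ and $\sigma_*$.

### 1.1 Related works

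**Overparameterization.** Woodworth and Srebro [2] showed that accelerated minibatch SGD needs $O(\sqrt\kappa)$ rounds and $O(\kappa+s)$ stochastic gradients, and that this is optimal. The paper [1] builds on their analysis, and [3] extends [1] to higher smoothness. Guillaume and Chhor [4] prove an $O(d/k)$ rate for two-point SGD under exact interpolation, which corresponds to $T=O(d\kappa)$.

**Lower bounds.** The order $ds$ is due to Duchi et al. [5]; we reprove it for the present class. For a deterministic smooth function, Dorn et al. [6] prove $\Omega(d\min\{d,\sqrt\kappa\})$. Sampled losses raise this to $\Omega(d\min\{d,\kappa\})$ even when $\sigma_*=0$. Hiding the objective in rare samples is a known device, used for example in [2].

**Adversarial noise.** Improving the noise level was posed as an open question in [1]. Under bounded gradient moments, accelerated two-point methods tolerate noise of order $\varepsilon/\sqrt{d\kappa}$ [7]. For deterministic objectives, simulated annealing tolerates $\varepsilon/d$ [8]. For polynomially many queries in the ball, [9] rules out levels above $\tilde O(\varepsilon/\sqrt{d\kappa}+\varepsilon/d)$. Our level has this order when $d\ge\kappa$. We do not claim that it is optimal when $d<\kappa$.

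**Cutting planes and row sampling.** For a single function, $\tilde O(d)$ gradients [10] or $\tilde O(d^2)$ exact values [11] suffice. Nearly linear gradient complexity is also known for decomposable sums [12]. Our method borrows several ideas:

- the log-determinant potential from Vaidya [10];
- the sampling probabilities from $\ell_1$ Lewis weights [13];
- the determinant count of sampled rows from online row sampling [14];
- norm estimation by random projections from [15];
- the anchor point from SVRG [16].

What we add is a way to sparsify the batches of an accelerated stochastic method so that only $\tilde O(d+s)$ gradient approximations are computed.

### 1.2 Notations

The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_G^2=x^\top Gx$. We set $X=\{x:\|x\|\le R\}$. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants, and $c$ is an absolute positive constant that may change between occurrences. A tilde also hides powers of $\ln P$, where $P=2d\kappa(1+s)$.

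### 1.3 Paper Organization

Section 2 fixes the model. Section 3 describes one stage of the method, and Section 4 gives the upper and lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Technical Preliminaries

The problem is
$$f^*=\min_{x\in\mathbb R^d}\{f(x):=\mathbb E f(x,\xi)\}.$$
The numbers $L,R,\sigma_*,\varepsilon$ are known, and $\kappa\ge2$. The assumptions are those of [1].

### 2.1 Assumptions on the Objective Function

**Assumption 1.** Almost every $f(\cdot,\xi)$ is non-negative, convex and $L$-smooth.

**Assumption 2.** The function $f$ has a global minimizer $x^*\in X$.

**Assumption 3.** $\mathbb E\|\nabla f(x^*,\xi)\|^2\le\sigma_*^2$.

### 2.2 Assumptions on the Oracle

**Definition 1 (Gradient-free oracle).** Let $\xi_1,\xi_2,\dots$ be independent samples hidden from the method. A call specifies $x\in\mathbb R^d$ and an index $i$. It returns $f_\delta(x,\xi_i)=f(x,\xi_i)+\delta(x,\xi_i)$, where $\delta$ is a fixed measurable function with $|\delta|\le\Delta$. A *round* is a set of calls chosen before any of them is answered.

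A two-point method uses each index at most twice. We allow an index to be used more often, as is possible in empirical risk minimization, and every evaluation counts towards $T$. Computation between calls is not charged.

## 3 Accelerated SGD with Sparsified Gradient

A gradient approximation costs $2d$ calls, but its norm in any ellipsoidal metric can be estimated with $\tilde O(1)$ calls. We use such estimates to decide which gradients of a batch to compute.

Let $\Lambda=\lceil c_1\ln P\rceil\ge600$, where $c_1$ is a large absolute constant. Rescaling the argument changes neither $\kappa$ nor $s$, so we assume that $R=\Lambda\sqrt d$. Put
$$\tau=\frac{\sqrt{\bar d}\,\varepsilon}{LR},\qquad K=2\Lambda,\qquad \beta=\Lambda^4,\qquad \theta=\frac1{20},\qquad \rho=\frac1{200}.$$
For a Haar-distributed rotation $Q\in SO(d)$ with columns $e_1,\dots,e_d$, define
$$\mathbf g(x,\xi,Q)=\sum_{l=1}^d\frac{f_\delta(x+\tau e_l,\xi)-f_\delta(x-\tau e_l,\xi)}{2\tau}\,e_l .$$

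**Rows and probes.** A *row* is a vector $a=w\,\mathbf g(x,\xi,Q)$ or $a=w(\mathbf g(x,\xi,Q)-\mathbf g(y,\xi,Q))$, with a known scalar $w>0$. Each row has its own independent pair $(\xi,Q)$. Computing a row costs at most $4d$ calls, and no row is computed twice.

A *probe* of a row uses a matrix $G\succeq I$ and a floor $\phi\ge w\varepsilon$. Draw $\Lambda^2$ independent uniform sign vectors $\zeta\in\{\pm1\}^d$. For each $h=G^{-1/2}\zeta$ compute
$$w\,\frac{f_\delta(x+\tau h/d,\xi)-f_\delta(x-\tau h/d,\xi)}{2\tau/d}.$$
For a row of the second kind, subtract the same expression at $y$. If $\varrho$ is the root mean square of these numbers, the probe returns $\omega=2\varrho+3\phi$. It is *accurate* if
$$\|a\|_{G^{-1}}+\phi\le\omega\le5(\|a\|_{G^{-1}}+\phi).\tag{1}$$

**Algorithm 1.** Sparsify$(a_1,\dots,a_m;H,\phi)$, for $H\succeq I$.

1. Set $G_0=H$. For $k=1,\dots,K$, with $\lambda_k=2^{k-K}$:
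   - Probe every $a_i$ with $G_{k-1}$, obtaining $\omega_{ki}$.
   - Select each $i$ independently with probability $p_{ki}=\min\{1,\beta\lambda_k\omega_{ki}\}$.
   - Compute each selected row and store the *record* $(a,\pi,\omega)=(a_i,\lambda_k/p_{ki},\omega_{ki})$.
   - Set $G_k=G_{k-1}+\hat E_k$, where $\hat E_k=\sum\pi aa^\top/\omega$ over the records of this level.
2. Select each $i$ afresh with probability $p_{Ki}$ and compute the selected rows.
3. Return $\hat a=\sum_{i\text{ selected in step 2}}a_i/p_{Ki}$ and all records of step 1.

The records enter a potential, which supplies the metric for the next batch. For $v\in\mathbb R^{1+d}$ let
$$\psi(v)=\frac{\|v\|^{1+1/\Lambda}}{1+1/\Lambda}.$$

**Algorithm 2.** Stage$(y,\varepsilon')$. Set $n=\lceil\kappa+s\rceil$, $B=\lceil100\sqrt\kappa\rceil$, $\alpha=100/B$ and $\gamma=R^2/(B\varepsilon')$.

1. Sparsify $n$ rows $\frac d{n\varepsilon}\mathbf g(y,\xi_i,Q_i)$ with $H=I$ and $\phi=(d+s)/n$. Set $\hat g=\varepsilon\hat a/d$ and discard the records.
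2. Set $x_0=z_0=y$, $C_0=I$, and $V_0(z,C)=\frac12\|z-y\|^2+\frac12\|C\|_F^2-\ln|\det C|$.
3. For $t=0,\dots,B-1$:
   - Set $y_t=(x_t+\alpha z_t)/(1+\alpha)$.
   - Sparsify $B$ new rows $a_{ti}=\frac\gamma B(\mathbf g(y_t,\xi_{ti},Q_{ti})-\mathbf g(y,\xi_{ti},Q_{ti}))$ with $H=C_t^{-2}$ and $\phi=\gamma\varepsilon/B$. This gives $\hat a_t$ and records $(a_j,\pi_j,\omega_j)$, $j\in J_t$.
   - Set
   $$V_{t+1}(z,C)=V_t(z,C)+\langle\gamma(1-\theta)\hat g+\hat a_t,z\rangle+\rho\sum_{j\in J_t}\pi_j\,\psi\big(\langle a_j,z-y_t\rangle,\,Ca_j\big).$$
   - Let $(z_{t+1},C_{t+1})$ minimize $V_{t+1}$ over $z\in X$, $C\succ0$. This is an explicit convex program.
   - Set $x_{t+1}=y_t+\alpha(z_{t+1}-z_t)$.
4. Return $y^+=y_t$ for a uniformly random $t\in\{0,\dots,B-1\}$.

**Look-ahead.** Call an iteration *idle* if it selects no row. In an idle iteration every $G_k$ equals $H$, and the update is known without the oracle. We attach fixed independent randomness to each iteration and execute step 3 in blocks.

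In one round, make all probes of the next $\lceil B/d\rceil$ iterations as if all of them were idle. Accept these iterations up to the first one that selects a row. Run that one normally, discard the later answers, and start a new block. The iterates are exactly those of Algorithm 2.

To measure progress, let $F(x,\xi)=\mathbb E_vf(x+\tau v,\xi)$ with $v$ uniform in the unit ball, and let $F(x)=\mathbb EF(x,\xi)$. Fix $u\in\arg\min_XF$ and put $\Gamma(x)=\langle\nabla F(x),x-u\rangle$.

**Theorem 1 (One stage).** *Let Assumptions 1–3 hold, and let $\Delta\le\tau\varepsilon/(R\sqrt d)$, $y\in X$ and $\varepsilon\le\varepsilon'\le LR^2$. Then $y^+\in X$ and*
$$\mathbb E\,\Gamma(y^+)\le\tfrac14\Gamma(y)+c\,\varepsilon'.$$
*With $\chi=1+\Gamma(y)/\varepsilon'$, the expected number of calls is at most $\chi\,\tilde O(\kappa+d\bar d+ds)$. The number of rounds is always $\tilde O(\sqrt\kappa)$, and its expectation is at most $\chi\,\tilde O(d)$.*

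The rows in step 3 are differences, so the gradient noise at the solution cancels in them. It is paid for once, in step 1. This is why $d$ and $s$ add in the number of computed rows. The proof is in Appendix B.

## 4 Main Result

The Sparsified AZO-SGD method starts at $y^{(0)}=0$. It sets $y^{(j)}=\mathrm{Stage}(y^{(j-1)},2^{J-j}\varepsilon)$ for $j=1,\dots,J=\lceil\log_2\kappa\rceil$ and returns $\hat x=y^{(J)}$.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that*
$$\Delta\le c\min\left\{\frac{\varepsilon^2}{LR^2},\ \frac{\varepsilon^{3/2}}{\sqrt{dL}\,R}\right\}.$$
*Then Sparsified AZO-SGD, run with $\varepsilon$ divided by an absolute constant, achieves $\mathbb Ef(\hat x)-f^*\le\varepsilon$. Its expected numbers of rounds and calls are*
$$N=\tilde O\left(\min\left\{d,\sqrt{\frac{LR^2}\varepsilon}\right\}\right),\qquad T=\tilde O\left(\frac{LR^2}\varepsilon+d\min\left\{d,\frac{LR^2}\varepsilon\right\}+\frac{d\sigma_*^2R^2}{\varepsilon^2}\right).$$

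The next theorem shows that only logarithmic factors in $T$ can be improved.

**Theorem 3.** *Let $\kappa$ exceed an absolute constant, and let $d\ge1$, $\sigma_*\ge0$ and $\Delta=0$. Suppose that a randomized method achieves $\mathbb Ef(\hat x)-f^*\le\varepsilon$ on every problem satisfying Assumptions 1–3. Then its worst-case expected number of calls is $\Omega(\kappa+d\bar d+ds)$. If it evaluates each sample at most $q$ times, this number is also $\Omega(d\kappa/q)$.*

The proofs are in Appendices C and D.

**Remark 1 (The bound stated in [1]).** For $q=2$ and $\sigma_*=0$, Theorem 3 gives $T=\Omega(d\kappa)$, whereas [1] states $O(\kappa)$. The proof in [1] bounds the second moment of the two-point estimator only at $x^*$. At other points, the part proportional to $L(f(x)-f^*)$ also gains a factor $d$. By Theorems 2 and 3, the count $\kappa+ds$ is attainable up to logarithms exactly when $d\bar d=\tilde O(\kappa+ds)$.

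## 5 Conclusion

We determined the oracle complexity of smooth convex zero-order optimization under the overparameterization condition, up to logarithmic factors. The optimal count is compatible with acceleration and with adversarial noise. We do not prove that $N$ is optimal, nor that $\Delta$ is optimal for $d<\kappa$. The method also solves a matrix convex program at each iteration, and reducing this arithmetic cost remains open.

# APPENDIX

## A Auxiliary Facts and Results

### A.1 Smooth convex functions

For a differentiable $h$ let $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. If $h$ is convex and $L$-smooth, then
$$\|\nabla h(x)-\nabla h(y)\|^2\le2LD_h(x,y).\tag{2}$$
Write $D=D_F$. For $x\in X$, convexity and the optimality of $u$ give
$$D(x,u)\le F(x)-F(u)\le\Gamma(x),\qquad D(x,u)+D(u,x)\le\Gamma(x).\tag{3}$$
We also use the three-point identities
$$\langle\nabla h(y)-\nabla h(u),x-u\rangle=D_h(x,u)+D_h(u,y)-D_h(x,y),\tag{4}$$
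$$\langle\nabla h(x)-\nabla h(y),x-u\rangle=D_h(x,y)+D_h(u,x)-D_h(u,y).\tag{5}$$

### A.2 Concentration inequalities

- **(F1)** [17] If $\varphi$ is odd and $\ell$-Lipschitz on the unit sphere and $e$ is uniform on it, then $\mathbb P(|\varphi(e)|>t)\le2\exp(-cdt^2/\ell^2)$. If $Y$ is a $C^1$ function of a matrix and $Q$ is Haar on $SO(d)$, then $\operatorname{Var}Y(Q)\lesssim d^{-1}\mathbb E\|\nabla Y(Q)\|_F^2$.
- **(F2)** [18] For $m$ independent sign vectors $\zeta$, the root mean square of $\langle\zeta,v\rangle$ lies in $[\frac12\|v\|,\frac32\|v\|]$ with probability at least $1-2e^{-cm}$.
- **(F3)** [19] Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i^2\|\le v$. Then $\mathbb P(\|\sum Y_i\|\ge t)\le2d\exp(-t^2/(2v+2bt/3))$.
- **(F4)** [20] For i.i.d. vectors $b_i$, symmetrization and contraction give
$$\mathbb E\sup_{\|h\|\le r}\Big(\frac1n\sum_{i=1}^n|\langle b_i,h\rangle|-\mathbb E|\langle b_1,h\rangle|\Big)\lesssim r\sqrt{\mathbb E\|b_1\|^2/n}.$$
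- **(F5)** [21] If $n\le d/16$, all singular values of an $n\times d$ matrix with independent $\mathcal N(0,1/d)$ entries lie in $[\frac12,\frac32]$ with probability at least $1-2e^{-d/32}$.

### A.3 The function $\psi$

Directly from the definition,
$$\psi(v)\ge\|v\|/6-e^{-\Lambda},\qquad \psi(v)\le3\|v\|\ \text{ if }\|v\|\le e^\Lambda.\tag{6}$$
For $v\ne0$ we have $\nabla^2\psi(v)\succeq\Lambda^{-1}\|v\|^{1/\Lambda-1}I$. Therefore
$$D_\psi(v+h,v)\ge\frac{\|v\|^{1/\Lambda-1}}{4\Lambda}\min\{\|h\|^2,\|v\|\|h\|\}.\tag{7}$$
For $\|h\|\le\|v\|$ this follows by integrating along the segment, whose points have norm at most $2\|v\|$. For longer $h$ it follows from convexity along the ray.

### A.4 Negligible events

A quantity is *polynomial* if it is at most $(P\Lambda)^c$ with $c$ independent of $c_1$. It is *negligible* if it is at most $e^{-\Lambda}$ times a polynomial quantity. An event is negligible if its probability is.

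We choose $c_1$ last. It is taken so large that each of the finitely many negligible bounds below is at most $1$, and each bound of the form $e^{-c\Lambda^2}$ is at most $e^{-\Lambda}$.

## B Proof of Theorem 1

### B.1 Gradient approximations and probes

**Lemma 1.** *Fix $x\in X$ and $\xi$, and let $\mathbf r=\mathbf g(x,\xi,Q)-\nabla F(x,\xi)$.*

*(a) For every unit vector $v$, $\mathbb E\langle\mathbf r,v\rangle^2\lesssim\varepsilon^2/R^2$. Also $\mathbb E\|\mathbf r\|^2\lesssim\bar d\varepsilon^2/R^2$.*

*(b) Always $\|\mathbf g(x,\xi,Q)-\nabla f(x,\xi)\|\le2\sqrt d\,\varepsilon$. A probe is accurate outside a negligible event, even if $G$ depends on $(\xi,Q)$.*

*(c) $\mathbb E_\xi\|\nabla F(u,\xi)\|^2\le2(s+\bar d)\varepsilon^2/R^2$ and $f(x)-f^*\le\Gamma(x)+\varepsilon/2$.*

*Proof.* The contribution of $\delta$ to $\mathbf g$ has norm at most $\sqrt d\Delta/\tau\le\varepsilon/R$. The rest of $\mathbf g$ is $\mathbf g^0=\nabla f(x,\xi)+\sum_l\varphi(e_l)e_l$, where
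$$\varphi(e)=\frac{f(x+\tau e,\xi)-f(x-\tau e,\xi)}{2\tau}-\langle\nabla f(x,\xi),e\rangle.$$
The function $\varphi$ is odd, and $\|\nabla\varphi\|\le L\tau$ on the unit ball. Here $L\tau=\sqrt{\bar d}\,\varepsilon/R\le\varepsilon/\Lambda$. The divergence theorem gives $\mathbb E\mathbf g^0=\nabla F(x,\xi)$. For $d=1$ the vector $\mathbf g^0$ is deterministic, and the bounds on it below are immediate.

(a) By (F1), $\mathbb E\sum_l\varphi(e_l)^2\lesssim L^2\tau^2$, which gives the second bound. For $Y(Q)=\sum_l\varphi(e_l)\langle e_l,v\rangle$ we have
$$\|\nabla Y\|_F^2\le2L^2\tau^2+2\sum_l\varphi(e_l)^2.$$
Hence $\operatorname{Var}Y\lesssim L^2\tau^2/d\le\varepsilon^2/R^2$, which gives the first.

(b) The deterministic bound follows from $|\varphi|\le L\tau$. By (F1), outside a negligible event every $|\varphi(e_l)|$ is at most $\varepsilon/(20\sqrt d)$. Then $\|\mathbf g-\nabla f(x,\xi)\|\le\varepsilon/10$. So a row $a$ is within $w\varepsilon/5$ of its version $a^0$ formed from exact gradients of $f(\cdot,\xi)$.

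Since $\|h\|^2\le d$, each difference quotient in a probe has error at most $L\tau/2+d\Delta/\tau\le\varepsilon/10$. Thus each number in the probe is within $w\varepsilon/5$ of $\langle a^0,h\rangle$. The sign vectors are fresh, so (F2) gives, outside a negligible event,
$$\tfrac12\|a\|_{G^{-1}}-\phi\le\varrho\le\tfrac32\|a\|_{G^{-1}}+\phi.$$
This implies (1).

(c) We have $f\le F\le f+L\tau^2/2$ and $L\tau^2\le\varepsilon$. Hence $F(u)\le F(x^*)\le f^*+L\tau^2/2$, and (3) gives the second claim. By Jensen's inequality and (2),
$$\mathbb E\|\nabla F(u,\xi)-\nabla f(x^*,\xi)\|^2\le2L(F(u)-f^*)\le L^2\tau^2.$$
Assumption 3 now gives the first claim. ∎

### B.2 Sparsification

In Algorithm 1 let $\mathcal F$ be generated by the rows and by step 1. Let $U$ be the total number of selections, and put $G=G_K$,
$$\nu=\hat a-\sum_ia_i,\quad E_k=\lambda_k\sum_i\frac{a_ia_i^\top}{\omega_{ki}},\quad M=H+\sum_kE_k,\quad W=\sum_k\operatorname{tr}(G_{k-1}^{-1}\hat E_k).$$

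**Lemma 2.** *Suppose that $m$ and $\mathbb E\sum_i\|a_i\|^2/\phi$ are polynomial. There is an event $\mathcal E\in\mathcal F$ with negligible complement such that the following hold.*

*(a) $\mathbb E[\nu\mid\mathcal F]=0$, $\mathbb E[\nu\nu^\top\mid\mathcal F]\preceq E_K/\beta$, and $\mathbb E\|\nu\|_{G^{-1}}^2\le\mathbb EW/\beta$. For fixed $h$, the records satisfy $\mathbb E\sum_j\pi_j|\langle a_j,h\rangle|\le2\,\mathbb E\sum_i|\langle a_i,h\rangle|$.*

*(b) On $\mathcal E$ we have $\|a_i\|_{G^{-1}}\le\omega_{ki}$ for all $k,i$, and $M\succeq G/2$, and $W\le30\ln(\det G/\det H)\le150Kd$.*

*(c) For any $\mathcal F$-measurable $h$, $|\langle h,\nu\rangle|\le\|h\|_G/(4\Lambda)$ outside a negligible event.*

*(d) $\mathbb EU\lesssim\beta(\mathbb E[W\mathbf 1_{\mathcal E}]+m\phi)$, up to a negligible term.*

*Proof.* (a) The estimate $\hat a$ is unbiased. Its covariance is $\sum_i(1/p_{Ki}-1)a_ia_i^\top\preceq E_K/\beta$. The third claim follows because $G\succeq G_{K-1}$ and $E_K$ is the conditional mean of $\hat E_K$. The last follows from $\sum_k\lambda_k\le2$.

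(b) Exclude inaccurate probes. By Markov's inequality we may also assume $\sum_i\|a_i\|^2\le2^{K-1}\phi$, so that $E_1\preceq I$. We show by induction that $E_k\preceq119\,G_{k-1}$.

Conjugate $\hat E_k-E_k$ by $G_{k-1}^{-1/2}$. By (1), its independent centered summands have norm at most $1/\beta$, and their total variance is at most $119/\beta$. By (F3), outside a negligible event,
$$-\frac{G_{k-1}}{2K}\preceq\hat E_k-E_k\preceq\frac{G_{k-1}}{2K}.\tag{8}$$
Thus $\hat E_k\preceq120\,G_{k-1}$, $G_k\preceq121\,G_{k-1}$ and $E_k\preceq G_k$. Then (1) gives $\omega_{k+1,i}\ge\omega_{ki}/55$. Hence $E_{k+1}\preceq110E_k\preceq110\,G_k$, which completes the induction.

Let $\mathcal E$ be the event that none of these exceptions occurs. The first claim follows from (1), and summing (8) gives $M\succeq G/2$. For the last claim, apply $x\le30\ln(1+x)\le150$, valid on $[0,120]$, to the eigenvalues of $G_{k-1}^{-1}\hat E_k$.

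(c) On $\mathcal E$ the summands of $\langle h,\nu\rangle$ are bounded by $\|h\|_G/\beta$. Their total variance is at most $\|h\|_G^2/\beta$. Apply (F3) in dimension one.

(d) On $\mathcal E$, a record of level $k$ with $\omega>10\phi$ has $\|a\|_{G_{k-1}^{-1}}\ge\omega/10$. Since $\pi\ge1/(\beta\omega)$, it adds at least $1/(100\beta)$ to $W$. The expected number of records with $\omega\le10\phi$ is at most $20\beta m\phi$. There are never more than $Km$ records. Finally, step 2 has the same expected number of selections as level $K$. ∎

### B.3 The gradient at the anchor

Put $\Sigma(x)=D(x,u)+D(u,y)+D(x,y)$ and
$$Z=\sup_{x\in X}\Big(|\langle\hat g-\nabla F(y),x-u\rangle|-\Sigma(x)/\Lambda\Big)_+.\tag{9}$$

**Lemma 3.** *We have $\mathbb EZ\lesssim\varepsilon+\sqrt{\varepsilon\Gamma(y)}$, and $\mathbb E\|\hat g\|^2/\varepsilon^2$ is polynomial. Step 1 of Algorithm 2 computes $\tilde O(\bar d+s)$ rows in expectation.*

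*Proof.* Write $\mathbf g(y,\xi_i,Q_i)=b_i+v_i$, where $b_i=\nabla F(y,\xi_i)-\nabla F(u,\xi_i)$. By (2), (3) and Lemma 1,
$$\mathbb E\|b_i\|^2\le2L\Gamma(y),\qquad \mathbb E\|v_i\|^2\lesssim(s+\bar d)\varepsilon^2/R^2.\tag{10}$$
Since $\Gamma(y)\lesssim LR^2$, Lemma 2 applies, and part (a) shows that $\mathbb E\|\hat g\|^2/\varepsilon^2$ is polynomial. By Cauchy–Schwarz, negligible events contribute at most $\varepsilon$ to $\mathbb EZ$.

Here $M=I+\sum_iq_ia_ia_i^\top$ with $q_i=\sum_k\lambda_k/\omega_{ki}\le2/\phi$. Put $\eta_i=q_i\langle M^{-1}a_i,\nu\rangle$. Then $\nu=M^{-1}\nu+\sum_i\eta_ia_i$. If $\bar g$ is the mean of the vectors $b_i+v_i$, it follows that
$$\hat g-\nabla F(y)=(\bar g-\nabla F(y))+\frac\varepsilon dM^{-1}\nu+\frac1n\sum_i\eta_iv_i+\frac1n\sum_i\eta_ib_i.$$

*First term.* By Lemma 1(a), (10) and $n\ge\kappa+s$, its second moment is $O((\varepsilon^2+\varepsilon\Gamma(y))/R^2)$.

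*Second term.* The conditional covariance of $\nu$ is at most $M/\beta$, and $M\succeq I$. So the second moment is at most $\varepsilon^2/(d\beta)\le\varepsilon^2/R^2$.

*Third term.* Let $A$ and $V$ have rows $\sqrt{q_i}\,a_i^\top$ and $\sqrt{q_i}\,v_i^\top$. Then $\sum_i\eta_iv_i=V^\top AM^{-1}\nu$ and $AM^{-1}A^\top\preceq I$. Hence the second moment is at most
$$\frac{\mathbb E\|V\|_F^2}{\beta n^2}\le\frac{2\,\mathbb E\|v_1\|^2}{\beta n\phi}\lesssim\frac{\varepsilon^2}{R^2}.$$

*Fourth term.* On $\mathcal E$ we have $\|M^{-1}a_i\|_G\le2\|a_i\|_{G^{-1}}$ and $q_i\|a_i\|_{G^{-1}}\le2$. By Lemma 2(c), all $|\eta_i|\le1/\Lambda$ outside a negligible event. Identity (4) for $F(\cdot,\xi)$ gives $\mathbb E|\langle b_1,x-u\rangle|\le\Sigma(x)$. By (F4) and (10), this term contributes $O(\sqrt{\varepsilon\Gamma(y)})$ to $\mathbb EZ$ after $\Sigma(x)/\Lambda$ is subtracted.

Since $\|x-u\|\le2R$, the bound on $\mathbb EZ$ follows. By Lemma 2(b,d), the expected number of computed rows is at most $\min\{n,\tilde O(d+s)\}=\tilde O(\bar d+s)$. ∎

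### B.4 The potential

All iterates lie in $X$. Indeed,
$$x_{t+1}-\alpha z_{t+1}=\frac{(x_t-\alpha z_t)+\alpha(1-\alpha)z_t}{1+\alpha},$$
so $x_t-\alpha z_t\in(1-\alpha)X$ by induction. Hence $x_t,y_t\in X$.

Let $\ell_t=\gamma(1-\theta)\hat g+\sum_ia_{ti}$ be the direction given by the full batch. Put $d_t=z_{t+1}-z_t$, and let $\nu_t,W_t$ be the quantities of Section B.2 at iteration $t$.

**Lemma 4.**
$$\mathbb E\sum_{t<B}\Big[\langle\ell_t,z_{t+1}-u\rangle+\frac38\|d_t\|^2+\frac\rho{1440}W_t\Big]\le4R^2+6\rho\,\mathbb E\sum_{t,i}|\langle a_{ti},u-y_t\rangle|.$$

*Proof.* Fix $t$ and write $H=C_t^{-2}$. Call the records in $J_t$ *new* and the earlier ones *old*. Records with $a_j=0$ can be ignored. For an old record $j\in J_{t'}$ put
$$v_j=(\langle a_j,z_t-y_{t'}\rangle,C_ta_j),\qquad \mu_j=\rho\pi_j\|v_j\|^{1/\Lambda-1}.$$

*Step 1: curvature of the potential.* The function $V_t$ depends on $C$ only through $C^\top C$. So $(z_t,C_t)$ also minimizes it over all invertible $C$. Stationarity in $C$ gives
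$$H=I+\sum_{\rm old}\mu_ja_ja_j^\top.\tag{11}$$
In particular $H\succeq I$, as Algorithm 1 requires.

By the polar decomposition, $C_{t+1}=OSC_t$ with $O$ orthogonal and $S\succ0$. The function $(z,S')\mapsto V_t(z,S'C_t)$ is convex for $S'\succ0$ and is minimized at $(z_t,I)$. Its increase is therefore at least its Bregman divergence. Write $V_t^*=V_t(z_t,C_t)$ and $\mathcal D(S)=\operatorname{tr}S-d-\ln\det S$. By (7),
$$V_t(z_{t+1},C_{t+1})-V_t^*\ge\frac12\|d_t\|^2+\mathcal D(S)+\mathcal B,\tag{12}$$
where
$$\mathcal B=\sum_{\rm old}\frac{\mu_j}{4\Lambda}\min\{\langle a_j,d_t\rangle^2,\ \|v_j\|\,|\langle a_j,d_t\rangle|\}.$$

*Step 2: the sampling error.* By smoothness and Lemma 1(b), the norms $\|a_{ti}\|$ are always polynomial. So is $1/\phi$, because $\varepsilon'\le LR^2$. Thus Lemma 2 applies conditionally on the past.

Put $h=G^{-1}\nu_t$, and apply Lemma 2(c) to the vectors $G^{-1}a_j$. Outside a negligible event, $\mathcal E$ holds and every record satisfies $|\langle a_j,h\rangle|\le\|a_j\|_{G^{-1}}/(4\Lambda)$. We work on this event.

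For an old record, $\|a_j\|_{G^{-1}}\le\|C_ta_j\|\le\|v_j\|$. Therefore
$$|\langle a_j,h\rangle\langle a_j,d_t\rangle|\le\frac1{4\Lambda}\min\{\langle a_j,d_t\rangle^2,\|v_j\||\langle a_j,d_t\rangle|\}+\Lambda\langle a_j,h\rangle^2.$$
The first branch of the minimum is Young's inequality, and the second uses the bound on $\langle a_j,h\rangle$. Also $|\langle h,d_t\rangle|\le\frac18\|d_t\|^2+2\|h\|^2$. By (11) and $\|h\|_H\le\|\nu_t\|_{G^{-1}}$,
$$|\langle Hh,d_t\rangle|\le\tfrac18\|d_t\|^2+\mathcal B+\Lambda\|\nu_t\|_{G^{-1}}^2.\tag{13}$$

For a new record, $\|a_j\|_{G^{-1}}\le\omega_j$. Since $G-H=\sum_{\rm new}\pi_ja_ja_j^\top/\omega_j$ and $1/(4\Lambda)\le\rho/12$,
$$|\langle(G-H)h,z_{t+1}-y_t\rangle|\le\frac\rho{12}\sum_{\rm new}\pi_j|\langle a_j,z_{t+1}-y_t\rangle|.\tag{14}$$
Finally,
$$\langle\nu_t,z_{t+1}-u\rangle=\langle Hh,d_t\rangle+\langle(G-H)h,z_{t+1}-y_t\rangle+\mathcal M_t,\tag{15}$$
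where $\mathcal M_t=\langle\nu_t,z_t-u\rangle+\langle(G-H)h,y_t-z_t\rangle$. This variable is linear in $\nu_t$ with $\mathcal F$-measurable coefficients, so its unconditional mean is zero.

*Step 3: the gain from the new records.* By (6), the new penalty at $(z_{t+1},C_{t+1})$ is at least
$$\frac\rho{12}\sum_{\rm new}\pi_j\big(|\langle a_j,z_{t+1}-y_t\rangle|+\|SC_ta_j\|\big)-e^{-\Lambda}\sum_{\rm new}\pi_j.\tag{16}$$
Let $\tilde G=C_tGC_t\succeq I$. Then $\|\tilde G^{-1/2}C_ta_j\|\le\omega_j$. By Cauchy–Schwarz,
$$\sum_{\rm new}\pi_j\|SC_ta_j\|\ge\operatorname{tr}\big(S\tilde G^{-1/2}(\tilde G-I)\big)\ge\operatorname{tr}\big(S(\tilde G^{1/2}-I)\big).$$
For $A\succ0$ we have $\operatorname{tr}(SA)-d-\ln\det S\ge\ln\det A$. Take $A=I+\frac\rho{12}(\tilde G^{1/2}-I)$, and use $1+b(x-1)\ge x^b$ for $b\in[0,1]$. With Lemma 2(b) this gives
$$\mathcal D(S)+\frac\rho{12}\sum_{\rm new}\pi_j\|SC_ta_j\|\ge\frac\rho{24}\ln\det\tilde G\ge\frac\rho{720}W_t.\tag{17}$$

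*Step 4: summation.* Combining (12)–(17),
$$\begin{aligned}V_{t+1}^*-V_t^*-\langle\ell_t+\nu_t,u\rangle\ \ge\ &\langle\ell_t,z_{t+1}-u\rangle+\tfrac38\|d_t\|^2+\tfrac\rho{720}W_t\\&-\Lambda\|\nu_t\|_{G^{-1}}^2+\mathcal M_t-e^{-\Lambda}\sum_{j\in J_t}\pi_j.\end{aligned}\tag{18}$$
We have $V_0^*=d/2$, $V_B^*\le V_B(u,e^{-\Lambda}I)$ and $d\Lambda\le R^2$. By (6), the sum over $t$ of the left sides of (18) is at most
$$3R^2+3\rho\sum_t\sum_{j\in J_t}\pi_j\big(|\langle a_j,u-y_t\rangle|+e^{-\Lambda}\|a_j\|\big).\tag{19}$$
So the sum of the right sides of (18) is at most (19), except on an event of negligible conditional probability given $\hat g$.

On every outcome, $\pi_j$ and $1/p_{Ki}$ are at most $\max\{1,1/(\beta\phi)\}$, and $\omega_j\ge\phi$. Hence the right side of (18) and the expression (19) are always bounded in absolute value by a polynomial times $1+\|\hat g\|/\varepsilon$. By Lemma 3, the inequality between them therefore holds in unconditional expectation, up to a negligible term.

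Now use $\mathbb E\mathcal M_t=0$, Lemma 2(a), and $\Lambda/\beta\le\rho/1440$. The negligible terms total at most $1\le R^2$. ∎

### B.5 Completion of the proof

Define the convex $L$-smooth function
$$\Phi(x)=D(x,y)+(1-\theta)\langle\hat g,x-y\rangle.$$
With $\nu_*=\hat g-\nabla F(y)$ it can be written as
$$\Phi(x)=(1-\theta)(F(x)-F(y))+\theta D(x,y)+(1-\theta)\langle\nu_*,x-y\rangle.$$
Put $\Psi(x)=\Gamma(x)+D(x,y)+\Gamma(y)$, so that $\Sigma\le\Psi$ on $X$. Apply (9) at $x$ and at $y$, and use (3) and (5). For $x\in X$ this gives
$$\Phi(x)\ge-2\Gamma(y)-2Z,\tag{20}$$
$$\langle\nabla\Phi(x),x-u\rangle\ge(1-\theta)\Gamma(x)+\theta D(x,y)-\theta\Gamma(y)-\Psi(x)/\Lambda-Z.\tag{21}$$

*Acceleration.* The updates satisfy $x_{t+1}-x_t=\alpha(z_{t+1}-y_t)$ and $x_{t+1}-y_t=\alpha d_t$. Convexity and smoothness at $y_t$ give
$$\Phi(x_{t+1})-\Phi(x_t)\le\alpha\langle\nabla\Phi(y_t),z_{t+1}-y_t\rangle+\tfrac12L\alpha^2\|d_t\|^2.$$
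We have $\Phi(x_0)=0$ and $\gamma L\le\kappa/B$, so $\gamma L\alpha/2\le1/8$. Summing and using (20),
$$\gamma\sum_t\langle\nabla\Phi(y_t),y_t-z_{t+1}\rangle\le\frac{\gamma B}{50}(\Gamma(y)+Z)+\frac18\sum_t\|d_t\|^2.\tag{22}$$

*Batch error.* Let $\mathbb E_t$ denote expectation given everything before iteration $t$. By Lemma 1(a) and (2), we can write $\ell_t=\gamma(\nabla\Phi(y_t)+\mathbf b_t+\zeta_t)$. Here $\|\mathbf b_t\|\lesssim\varepsilon/R$, $\mathbb E_t\zeta_t=0$, and
$$\gamma\,\mathbb E_t\|\zeta_t\|^2\le\frac\gamma B\Big(4LD(y_t,y)+O(\bar d\varepsilon^2/R^2)\Big)\le\frac{D(y_t,y)}{2500}+O(\varepsilon).$$
The term $\langle\zeta_t,z_t-u\rangle$ has mean zero, and $\gamma|\langle\zeta_t,d_t\rangle|\le\frac14\|d_t\|^2+\gamma^2\|\zeta_t\|^2$. Identity (5) for $F(\cdot,\xi)$, together with (3) and Lemma 1(a), gives
$$\mathbb E_t\sum_i|\langle a_{ti},u-y_t\rangle|\le\gamma\big(\Psi(y_t)+O(\varepsilon)\big).$$

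*Contraction.* Insert these bounds in Lemma 4, add (22), and divide by $\gamma B=R^2/\varepsilon'$. With $\mathcal W=\frac{\rho\varepsilon'}{1440R^2}\mathbb E\sum_tW_t$ we obtain
$$\mathbb E\langle\nabla\Phi(y^+),y^+-u\rangle+\mathcal W\le\Big(6\rho+\frac1{2500}\Big)\mathbb E\Psi(y^+)+\frac{\Gamma(y)+\mathbb EZ}{50}+O(\varepsilon').$$
Since $6\rho+\frac1{2500}+\frac1\Lambda\le\theta$, inequality (21) and Lemma 3 yield
$$0.9\,\mathbb E\Gamma(y^+)+\mathcal W\le0.12\,\Gamma(y)+O\big(\varepsilon'+\sqrt{\varepsilon\Gamma(y)}\big)\le0.2\,\Gamma(y)+O(\varepsilon').$$
This proves the contraction. It also shows that $\mathbb E\sum_tW_t\lesssim\chi R^2$.

*Calls.* Now let $U$ count all selections in step 3 of Algorithm 2. Since $B^2\phi\le R^2=d\Lambda^2$, Lemma 2(d) gives $\mathbb EU\le\chi\,\tilde O(d)$. At most $\min\{U,B^2\}$ rows are computed in that step. Together with Lemma 3, computing rows costs $\chi\,\tilde O(d\bar d+ds)$ calls in expectation.

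Probes cost $\tilde O(n)$ calls in step 1. They cost $\tilde O(B)$ calls for each executed or discarded iteration. Look-ahead discards at most $UB/d$ iterations. So all probes cost $\chi\,\tilde O(\kappa+s)$ calls in expectation.

*Rounds.* Algorithm 1 takes $O(K)$ rounds. Every block except the last either completes $\lceil B/d\rceil$ iterations or contains a selection. There are therefore at most $\min\{B,d+U+1\}$ blocks, each of $O(K)$ rounds. ∎

## C Proof of Theorem 2

First run the method with the parameter $\varepsilon$ itself. Put $\varepsilon_j=2^{J-j}\varepsilon$. Then $\varepsilon_0\ge LR^2$, and $\varepsilon\le\varepsilon_j\le LR^2$ for $j\ge1$. Since $\tau\le R$,
$$\Gamma(0)\le L(R+\tau)R\le2\varepsilon_0.$$
Theorem 1 gives $\mathbb E\Gamma(y^{(j)})\le\frac14\mathbb E\Gamma(y^{(j-1)})+c\varepsilon_j$. By induction, $\mathbb E\Gamma(y^{(j)})\le\max\{2,2c\}\,\varepsilon_j$.

Lemma 1(c) now gives $\mathbb Ef(\hat x)-f^*\lesssim\varepsilon$. In every stage $\mathbb E\chi\lesssim1$, and there are $J=\tilde O(1)$ stages. The bounds on $N$ and $T$ follow from Theorem 1. Its condition on the noise is
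$$\Delta\le\frac{\tau\varepsilon}{R\sqrt d}=\min\left\{\frac{\varepsilon^2}{LR^2},\frac{\varepsilon^{3/2}}{\sqrt{dL}\,R}\right\}.$$
Dividing $\varepsilon$ by a suitable absolute constant completes the proof. ∎

## D Proof of Theorem 3

Let $T_0$ be the worst-case expected number of calls, and stop the method after $T=\lfloor10T_0\rfloor$ calls. Call a run *successful* if $f(\hat x)-f^*\le10\varepsilon$. By Markov's inequality, the stopped method succeeds with probability at least $0.8$ on every valid problem. It therefore succeeds with probability at least $0.79$ on any random problem that is valid with probability at least $0.99$. After relabeling, it uses only the first $T$ samples.

In the first two constructions, $x^*\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=R^2/(100d)$. Thus $x^*\in X$ with probability at least $0.99$. After adaptively chosen linear observations with independent Gaussian or zero errors, the posterior of $x^*$ is Gaussian.

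Suppose that at least $d/2$ eigenvalues of the posterior covariance are at least $\varsigma^2/4$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Also, a chi-square variable exceeds a small absolute multiple of its mean with probability at least $0.9$. Hence, for an absolute constant $c_2>0$,
$$\mathbb P\big(\|\hat x-x^*\|^2\ge c_2R^2\mid\text{observations}\big)\ge0.9.\tag{23}$$
Put $\mu=30\varepsilon/(c_2R^2)$, which is at most $L$ for large $\kappa$. In both constructions $f(x)-f^*=\frac\mu2\|x-x^*\|^2$, so the event in (23) is a failure.

Both constructions add to each loss an independent offset $A$, uniform on a long interval $[0,A_0]$. For large $A_0$, removing any other $x$-independent term from the losses below changes the joint law of $x^*$ and the first $T$ losses by at most $0.01$ in total variation. We remove these terms and then reveal the offsets.

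**The terms $\kappa$ and $d\kappa/q$.** Let
$$f(x,\xi)=\iota\,\frac L2\|x-x^*\|^2+A,$$
where $\iota$ is Bernoulli with mean $p=\mu/L$. All sampled gradients vanish at $x^*$. We reveal $\iota$ as well. A call then gives one linear functional of $x^*$ if $\iota=1$, and nothing otherwise.

Suppose that $T\le\frac1{10p}\max\{1,\frac d{2q}\}$, where $q=\infty$ is allowed. With probability at least $0.9$, fewer than $\max\{1,\frac d{2q}\}$ of the first $T$ samples have $\iota=1$. In that case at most $d/2$ functionals are observed, and (23) applies. The success probability is at most $0.21$, a contradiction. Hence $T\gtrsim\kappa\max\{1,d/q\}$.

**The term $ds$.** Let $\sigma_*>0$ and
$$f(x,\xi)=\frac\mu2\|x-v\|^2+A,\qquad v\sim\mathcal N\Big(x^*,\frac{\sigma_*^2}{d\mu^2}I\Big).$$
Assumption 3 holds with equality, and a call reveals $\langle v,x\rangle$. Orthogonalize $x$ against the earlier queries to the same sample. The new information, if any, is $\langle x^*,h\rangle$ for a unit vector $h$, plus an independent Gaussian error of variance $\sigma_*^2/(d\mu^2)$.

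So each call adds at most $d\mu^2/\sigma_*^2$ to the trace of the posterior precision. If $T\le\sigma_*^2/(\mu\varsigma)^2$, this trace is at most $2d/\varsigma^2$. Then at least $d/2$ eigenvalues of the precision are at most $4/\varsigma^2$, and (23) gives a contradiction. Hence $T\gtrsim ds$.

**The term $d\bar d$.** For $d<256$ this term is $O(\kappa)$. Let $d\ge256$ and $\kappa\ge1600$. Put $n=\lfloor\min\{d/16,\kappa/1600\}\rfloor$ and $b=R/(2\sqrt n)$. Draw independent $a_1,\dots,a_n\sim\mathcal N(0,I/d)$. With $\xi$ uniform on $\{1,\dots,n\}$, let
$$f(x,\xi)=\frac L{10}\Big[(\langle a_\xi,x\rangle-b)^2+\operatorname{dist}(x,X)^2\Big].$$
The event in (F5) has probability at least $0.99$. On it, every loss is $L$-smooth, and the system $\langle a_i,x\rangle=b$ has a solution of norm at most $2b\sqrt n=R$. So the problem is valid, with $f^*=0$ and zero gradient variance at the solution.

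On this event, success implies
$$\frac1n\sum_i(\langle a_i,\hat x\rangle-b)^2+\operatorname{dist}(\hat x,X)^2\le\frac{100R^2}\kappa\le\frac{b^2}4.$$
With $a=\sum_ia_i$, it follows that
$$\|\hat x\|\le2R,\qquad\langle a,\hat x\rangle\ge\frac{nb}2=\frac{R\sqrt n}4.\tag{24}$$

Reveal the indices $\xi$, and let each call return $\langle a_\xi,x\rangle$. After orthogonalization, a call reveals at most one new coordinate of one $a_i$. The posterior mean of $a$ is therefore a martingale whose increments have second moment at most $1/d$. The posterior covariance of $a$ is at most $(n/d)I$. Hence
$$\mathbb E\big[\langle a,\hat x\rangle^2\,\mathbf 1\{\|\hat x\|\le2R\}\big]\le\frac{4R^2(T+n)}d.$$
So (24) has probability at most $64(T+n)/(nd)$. For $T\le nd/256$ this is at most $1/2$, a contradiction. Hence $T\gtrsim d\bar d$.

The largest of the three lower bounds is at least one third of their sum, and $T_0\ge T/10$. ∎
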